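\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Optimal Rates for Correcting Label Bias\\ Without Knowing the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training labels can be biased against protected groups by an amount that the learner does not know. Jiang and Nachum showed that, if the correct example weights are supplied, an unbiased Lipschitz label function can be recovered with mean squared error $O(n^{-1/(2+d)})$ in intrinsic dimension $d$. In this paper, we obtain a faster rate without being given the weights. For $K$ arbitrarily overlapping groups and bias coefficients of bounded $\ell_1$ norm, a polynomial-time procedure has error $O(n^{-2/(2+d)}+\sqrt{\log K/n})$. We prove that this is the minimax rate whenever $\log K\le n^{d/(4+d)}$. If the true label probabilities stay away from $0$ and $1$, the cost of the unknown weights is essentially squared: the minimax rate becomes $n^{-2/(2+d)}+\log K/n$, up to a factor $\log^2 n$ in the second term. Our results cover demographic parity and any known bounded constraint functions. For equal opportunity, we show that recovery without the weights is impossible in general.
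\end{abstract}

\section{Introduction}

Labels in lending, hiring and criminal justice often record human decisions, and a classifier fitted to them reproduces the biases of those decisions. It is natural to ask whether the labels that an unbiased process would have assigned can be learned from such data, and how many examples this takes.

Jiang and Nachum \cite{JN} gave a model in which the question is precise. An unbiased label function satisfies $K$ fairness constraints, and the observed label function is an exponential tilt of it, with one coefficient per constraint. The coefficients determine example weights that undo the bias. Their main guarantee, Theorems 2 and 3 of \cite{JN}, concerns weighted least squares over Lipschitz functions. It bounds the mean squared error, with probability $1-\delta$, by\footnote{This is the square of the rate displayed in \cite{JN}. It is the stronger of the two ways to read their norm, and the one that their proof addresses.}
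\begin{equation}\label{eq:old}
C\log(2/\delta)^{2/(2+d)}\,n^{-1/(2+d)},
\end{equation}
where $d$ is the dimension of the domain.

This guarantee assumes that the true coefficients are known. It does not cover the iterative procedure that \cite{JN} uses to find them. Its exponent is half of the exponent $2/(2+d)$ available from unbiased labels \cite{Stone}. It also requires the biased label function to be Lipschitz, although a group-dependent bias jumps at the boundary of a group.

In this paper, we address all three points. We give a polynomial-time procedure that knows only a bound on the $\ell_1$ norm of the coefficients and has mean squared error
\[
O\Big(n^{-2/(2+d)}+\sqrt{\log(K/\delta)/n}\Big).
\]
For fixed $K$ this improves on \eqref{eq:old} by a power of $n$ in every dimension. We show that both terms are necessary. In particular, biased labels allow the same worst-case rate as unbiased labels if and only if $\log K=O(n^{(d-2)/(d+2)})$. Thus unknown weights always slow learning in dimension one, while for $d\ge3$ they cost nothing even when $\log K$ is a power of $n$. Such large values of $K$ arise when all intersections of many attributes are protected.

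The square root is caused by examples whose labels are nearly deterministic. When the true label probabilities are bounded away from $0$ and $1$, a second estimator replaces it by $\log K\log^2 n/n$, which is optimal up to the factor $\log^2 n$. This is much faster than the rate $\sqrt{\log K/n}$ for regression over the convex hull of $K\ge n$ functions \cite{TsyAgg}. It needs no sparsity and no condition on how the groups overlap.

\section{Background}

\subsection{Labels and Data}

Let $\X\subset\R^D$ be compact and let $P$ be any distribution on $\X$. We write $\eta:\X\to[0,1]$ for the unbiased label function and $b:\X\to[0,1]$ for the biased one; these are $y_{\rm true}$ and $y_{\rm bias}$ in \cite{JN}. The data are independent pairs with $x\sim P$ and $y\sim\mathrm{Bernoulli}(b(x))$. We write $Pf$ for an expectation and $\|f\|^2=Pf^2$.

Our estimators use five independent blocks $S_0,\dots,S_4$ of $n\ge2$ examples each. This splitting affects only constants. The symbols $P_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ denote the empirical mean, inner product and norm on the block in use.

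\subsection{Fairness Constraints}

A label function $h$ is unbiased for constraint functions $c=(c_1,\dots,c_K)$ if $P(hc_k)=0$ for all $k$. Our $c_k(x)$ is the $c_k(x,1)$ of \cite{JN}, and $c_k(x,0)=0$ as in all of their fairness notions. We take $K\ge2$, repeating a constraint if needed. We treat two cases together by writing $c_k=g_k-\iota Pg_k$, where the functions $g_k$ are known.

\smallskip\noindent
{\bf Demographic parity} ($\iota=1$): $g_k$ is the indicator of a measurable group. The groups may overlap in any way, and their masses are unknown. The constraint function of \cite{JN} is $c_k/Pg_k$.

\smallskip\noindent
{\bf Known constraints} ($\iota=0$): $c_k=g_k$ is any measurable function with values in $[-1,1]$.

\section{Modeling Bias of Unknown Size}

Let $\sigma(v)=1/(1+e^{-v})$. For $v\in\R$ and $p\in[0,1]$ define the tilt
\[
T_v(p)=\frac{pe^v}{1-p+pe^v}.
\]
It adds $v$ to the log-odds of $p$ and fixes $0$ and $1$, so $T_v\circ T_w=T_{v+w}$. We apply it pointwise to functions. With primes denoting derivatives in $p$,
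\begin{equation}\label{eq:tilt}
e^{-|v|}\le T_v'(p)\le e^{|v|},\qquad |T_v''(p)|\le 2e^{2|v|},\qquad \partial_vT_v(p)=p(1-p)T_v'(p).
\end{equation}

\begin{assumption}\label{as:bias}
We have $P(\eta c_k)=0$ for all $k$, and $b=T_{-u}(\eta)$, where $u=\lambda^*\cdot c$ for an unknown $\lambda^*\in\R^K$ with $\|\lambda^*\|_1\le B$.
\end{assumption}

This form of $b$ is what Proposition 1 of \cite{JN} derives from their model. Their condition $|\lambda_k|\le\Lambda$ gives $B=K\Lambda$ for known constraints and $B=\Lambda\sum_k1/Pg_k$ for demographic parity. Stating the bound in $\ell_1$ lets the number of groups grow while the total bias stays fixed.

The next proposition shows that $P$ and $b$ determine $\eta$. It is a form of the Pythagorean identity for information projections \cite{Csiszar}. Proofs of the propositions and theorems are in the Appendix.

\begin{proposition}\label{pr:dual}
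Suppose that Assumption \ref{as:bias} holds, and let $\Phi(\lambda)=P\log(1-b+be^{\lambda\cdot c})$. Then $\Phi$ is convex, $\nabla\Phi(\lambda)=P[c\,T_{\lambda\cdot c}(b)]$, and
\[
\Phi(\lambda)-\Phi(\lambda^*)=P\,\KL\big(\eta\,\|\,T_{\lambda\cdot c}(b)\big)\ge2\|T_{\lambda\cdot c}(b)-\eta\|^2 .
\]
\end{proposition}

\section{Learning Unbiased Labels Without the Weights}

We first estimate $b$, and then minimize $\Phi$ in a way that is insensitive to the error of that estimate. From $S_0$ we form $\hat c_k=g_k-\iota P_ng_k$, which takes values in $[-1,1]$, and we set
\[
U=\{\lambda\cdot\hat c:\|\lambda\|_1\le B\}.
\]

\subsection{Learning the Biased Labels}\label{sec:pilot}

Since $b$ need not be continuous, local averaging alone does not estimate it. For each level $j=0,\dots,\lceil\log_2n\rceil$, partition $\R^D$ into half-open dyadic cubes of side $2^{-j}$. On each cube let $\hat\pi$ be the mean label of the examples of $S_1$ in it, or $0$ if there are none. Let $\nu=\hat\pi(1-\hat\pi)$, and define
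\begin{align*}
\mathcal Z&=\{\alpha-v:\ \alpha\text{ is constant on each cube},\ |\alpha|\le B,\ v\in U\},\\
\ell_z(x,y)&=\nu(x)\big[\log\big(1-\hat\pi(x)+\hat\pi(x)e^{z(x)}\big)-yz(x)\big].
\end{align*}
Let $\hat z$ minimize $P_n\ell_z$ over $\mathcal Z$ on $S_2$, to within $1/n$, and set $\hat b_j=T_{\hat z}(\hat\pi)$. This is a weighted logistic regression with at most $n+K$ variables. The weight $\nu$ discounts cubes where the label is nearly deterministic, since the log-odds there are hard to approximate and matter little for squared error. Finally, let $\hat b$ be the $\hat b_j$ with the least squared loss on $S_3$.

\subsection{Determining the Coefficients}

As in \cite{JN}, we move the coefficients against the constraint violation. The violation of $T_v(\hat b)$ can be wrong to first order in $\hat b-b$. We therefore add a term that uses the observed label to cancel this error.

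\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1:} Correcting label bias with unknown coefficients.

\smallskip
{\bf Inputs:} the data, the functions $g_1,\dots,g_K$, and the bound $B$.

Compute $\hat c$ and $\hat b$. Set $\gamma=\sqrt{\log(2K)/n}$ and $\Sigma=0\in\R^K$.

{\bf For} each example $(x_i,y_i)$ of $S_4$, $i=1,\dots,n$:
\begin{enumerate}
\item Set $\lambda^{(i)}_k=-B\sinh(\gamma\Sigma_k)/\sum_{l}\cosh(\gamma\Sigma_l)$ for $k=1,\dots,K$.
\item With $v=\lambda^{(i)}\cdot\hat c(x_i)$ and $p=\hat b(x_i)$, set $\zeta_i=\hat c(x_i)\,[\,T_v(p)+T_v'(p)(y_i-p)\,]$.
\item Add $\zeta_i$ to $\Sigma$.
\end{enumerate}
{\bf Return} $\hat\lambda=\frac1n\sum_i\lambda^{(i)}$, $\hat u=\hat\lambda\cdot\hat c$ and $\hat h=T_{\hat u}(\hat b)$.
\end{minipage}}
\end{center}

For fixed $B$, the running time is polynomial in $n$, $K$ and $D$. The output also defines example weights $w(x,1)=\sigma(\hat u(x))$ and $w(x,0)=1-\sigma(\hat u(x))$, which can be passed to any other learner. The population minimizer of the resulting weighted squared loss is $T_{\hat u}(b)$.

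\subsection{Other Notions of Fairness}

For equal opportunity with group indicator $g$, the constraint function of \cite{JN} is $c^\eta=\eta\,\big(g/P(g\eta)-1/P\eta\big)$. It depends on the unknown $\eta$. If it is supplied, as the weights are in their theorem, then after rescaling we are in the case $\iota=0$. Without this information, no method is consistent in general.

\begin{proposition}\label{pr:eo}
There are a distribution on three points, a group, and label functions $\eta_0\ne\eta_1$ such that $P(\eta_ic^{\eta_i})=0$ for $i=0,1$ and
$T_{-\lambda_0c^{\eta_0}}(\eta_0)=T_{-\lambda_1c^{\eta_1}}(\eta_1)$ for some $\lambda_0,\lambda_1\in\R$.
\end{proposition}

\section{Theoretical Analysis}

We impose smoothness only on the unbiased labels.

\begin{assumption}\label{as:smooth}
The function $\eta$ is $L$-Lipschitz. For some $A,d\ge1$ and every integer $j\ge0$, the set $\X$ meets at most $A2^{jd}$ dyadic cubes of side $2^{-j}$.
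\end{assumption}

The condition on $\X$ holds with $d=D$ for every compact set, and with $d$ equal to the dimension for a compact submanifold. It thus covers the settings of both Theorem 2 and Theorem 3 of \cite{JN}. Throughout, $C$ denotes a positive constant that depends only on $A,B,D,d,L$, and on $\kappa$ where that appears. It never depends on $n,K,\delta,P$ or the groups.

\begin{theorem}[Rates with Unknown Weights]\label{th:main}
Suppose that Assumptions \ref{as:bias} and \ref{as:smooth} hold, and let $0<\delta<1$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies
\[
\|\hat h-\eta\|^2+\|T_{\hat u}(b)-\eta\|^2\le C\bigg(n^{-2/(2+d)}+\sqrt{\frac{\log(K/\delta)}{n}}\bigg).
\]
\end{theorem}

Algorithm 1 does not use $L$, $d$, $\delta$ or $\X$. The next result improves the second term when no label is nearly deterministic.

\begin{theorem}[Fast Rates for Noisy Labels]\label{th:fast}
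Suppose in addition that $\kappa\le\eta\le1-\kappa$ for some $0<\kappa<1/2$. There is an estimator $\tilde h$, which uses $\X$, $\delta$ and the constants in the assumptions but not $P$ or $\lambda^*$, such that with probability at least $1-\delta$,
\[
\|\tilde h-\eta\|^2\le C\bigg(n^{-2/(2+d)}+\frac{\log K\,\log^2n+\log(1/\delta)}{n}\bigg).
\]
\end{theorem}

The estimator rests on the following alternative. Consider the difference between the log-odds of two candidates for $\eta$. If it is far from $U-U$, then no bias can explain it, and the labels separate the candidates. If it is close to some $v\in U-U$, then the candidates cannot both be fair in the direction $v$, and the features separate them. The estimator searches a net of Lipschitz functions, and we make no claim that it is efficient.

To state the lower bounds, take $\X=[0,1]^d$ and demographic parity, and fix $L\ge4$ and $B>0$. For $0\le\kappa<1/2$ define
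\[
\M_\kappa(n,K)=\sup_{g_1,\dots,g_K}\ \inf_{\hat h}\ \sup_{P,\eta,\lambda^*}\ \E\|\hat h-\eta\|^2 .
\]
Here $\hat h$ is any estimator based on $n$ examples. The inner supremum is subject to Assumptions \ref{as:bias} and \ref{as:smooth} and to $\kappa\le\eta\le1-\kappa$.

\begin{theorem}[Lower Bounds]\label{th:lower}
For all $n\ge1$, $K\ge2$ and $0\le\kappa<1/2$,
\begin{align*}
\M_0(n,K)&\ge C^{-1}\Big(n^{-2/(2+d)}+\min\big\{\sqrt{\log K/n},\ n^{-2/(4+d)}\big\}\Big),\\
\M_\kappa(n,K)&\ge C^{-1}\Big(n^{-2/(2+d)}+\min\{\log K/n,\ 1\}\Big).
\end{align*}
\end{theorem}

The instances behind the first bound have an $L$-Lipschitz $b$. That bound therefore also holds under the smoothness assumption of \cite{JN}.

\begin{corollary}
Let $n\to\infty$, with $K\ge2$ allowed to depend on $n$.
\begin{enumerate}
\item[(a)] If $\log K\le n^{d/(4+d)}$, then $\M_0\asymp n^{-2/(2+d)}+\sqrt{\log K/n}$.
\item[(b)] $\M_0=O(n^{-2/(2+d)})$ if and only if $\log K=O(n^{(d-2)/(d+2)})$.
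\item[(c)] For $\kappa>0$, we have $\M_\kappa=O(n^{-2/(2+d)})$ if $\log K=O(n^{d/(d+2)}/\log^2n)$, and only if $\log K=O(n^{d/(d+2)})$.
\item[(d)] For $\kappa\ge0$, we have $\M_\kappa\to0$ if and only if $\log K=o(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Integrating the tail bound of Theorem \ref{th:main}, and taking $\delta=1/n$ in Theorem \ref{th:fast}, gives upper bounds in expectation. Compare them with Theorem \ref{th:lower}. For (b), note that $n^{-2/(2+d)}=o(n^{-2/(4+d)})$.
\end{proof}

\section{Related Work}

Earlier work bears on our results in three areas.

\smallskip\noindent
{\bf Recovery from biased labels:} The model and the re-weighting principle are due to Jiang and Nachum \cite{JN}. Blum and Stangl \cite{BS} ask when fairness constraints recover the optimal classifier under other corruption models. Wei et al.\ \cite{Wei} and Alghamdi et al.\ \cite{Alg} project a score function onto fairness constraints through a convex dual and prove finite-sample guarantees. They take the score, or assumptions on its accuracy, as given. Nabi et al.\ \cite{Nabi} treat constrained predictors as functional parameters. Large families of groups are studied in \cite{Kearns,HJ}, and exponentiated gradient on fairness multipliers appears in \cite{Agarwal}. We know of no earlier minimax rate for the model of \cite{JN} with unknown coefficients.

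\smallskip\noindent
{\bf Lipschitz regression:} Without bias, the optimal rate $n^{-2/(2+d)}$ is classical \cite{Stone}, and we claim no novelty for that term alone. Wang \cite{Wang}, building on Peng \cite{Peng}, recently determined the worst-case risk of Lipschitz least squares under Gaussian noise. It is of order $n^{-2/3}$, $\sqrt{\log n/n}$ and $n^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$. These results involve no unknown bias, and for $d\ge2$ and fixed $K$ their rates are slower than that of Theorem \ref{th:main}. This is one reason we do not keep the least squares estimator of \cite{JN}.

\smallskip\noindent
{\bf Estimation with nuisance parameters:} The correction in Algorithm 1 is the one-step correction of semiparametric statistics \cite{DML}. The role of $L_4$ bounds in controlling its remainder is discussed in \cite{FS}. Testing along the residual left after projecting onto a bounded nuisance set follows bias-aware inference for a linear coefficient \cite{AKK}, and estimation by tests over a net goes back to Le Cam and Birg\'e \cite{Birge}. Lemma \ref{le:sparse} is Maurey's sampling argument as used in \cite{SFBL}, and Lemma \ref{le:norm} is a norm comparison of the type proved in \cite{SST}. To these tools we add the alternative between a label test and a fairness test, the $L_4$ estimator of Lemma \ref{le:four}, and the constructions behind the $K$-dependent lower bounds.

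\section{Conclusion}

Label bias can be corrected without knowing the weights, at a faster rate than was previously guaranteed with them. The price of not knowing them is $\sqrt{\log K/n}$ for $\log K\le n^{d/(4+d)}$, and about $\log K/n$ when labels are noisy. Three questions remain open: the exact order of $\M_0$ for larger $K$, whether the factor $\log^2n$ in Theorem \ref{th:fast} is needed, and whether that rate can be attained in polynomial time. We have also not optimized the dependence on $B$.

\appendix
\section*{Appendix}

Put $\rho=\sqrt{\log(2K/\delta)/n}$ and $\tilde u=\lambda^*\cdot\hat c\in U$. By Hoeffding's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:center}
\max_k\|\hat c_k-c_k\|_\infty\le\rho,\qquad\text{and hence}\qquad\|\tilde u-u\|_\infty\le B\rho .
\end{equation}
In the upper bounds we work on this event, and we analyze each block conditionally on the earlier ones. Each proof uses a bounded number of events that fail with probability at most $\delta$. Rescaling $\delta$ then changes only $C$. Since the errors are bounded, we may assume $\rho\le1$.

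\section{Proofs of Propositions \ref{pr:dual} and \ref{pr:eo}}

\begin{proof}[Proof of Proposition \ref{pr:dual}]
Fix $x$ and let $a(v)=\log(1-b+be^v)$. Then $a'(v)=T_v(b)$ is nondecreasing, which gives convexity and the gradient. Since $\eta=T_u(b)$,
\[
\KL(\eta\,\|\,T_v(b))=\eta\,(u-v)+a(v)-a(u),
\]
where both sides vanish if $b\in\{0,1\}$. Take $v=\lambda\cdot c$ and integrate. The first term has mean zero because $P(\eta c)=0$. The final inequality is Pinsker's.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:eo}]
Give $x_1,x_2,x_3$ masses proportional to $1,1,\mu$, where $\mu=4\log2/\log1.3$. Let the group be $\{x_1,x_2\}$, and take
\[
\eta_0=(1,\ 1/5,\ 13/15),\qquad\eta_1=(1,\ 1/3,\ 5/6).
\]
For both functions, $P(g\eta^2)/P(g\eta)=\eta(x_3)$. This ratio therefore also equals $P\eta^2/P\eta$, which says that $P(\eta c^\eta)=0$.

Direct calculation gives $c^{\eta_1}(x_2)/c^{\eta_1}(x_3)=-\mu/4=-\log2/\log1.3$. The log-odds of $\eta_1$ minus those of $\eta_0$ equal $\log2$ at $x_2$ and $-\log1.3$ at $x_3$. Every tilt fixes the value $1$ at $x_1$. Hence $T_{-\lambda_1c^{\eta_1}}(\eta_1)=\eta_0$ for some $\lambda_1$, and we take $\lambda_0=0$.
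\end{proof}

\section{Proof of Theorem \ref{th:main}}

Let $\tau^2=n^{-2/(2+d)}+\rho$.

\begin{lemma}\label{le:pilot}
With probability at least $1-3\delta$, we have $\|\hat b-b\|\le C\tau$.
\end{lemma}

\begin{proof}
Fix the level $j$ with $2^j\le n^{1/(2+d)}<2^{j+1}$. Ignore cubes of mass zero. The number $N$ of remaining cubes satisfies $N/n\le C\tau^2$. Let $\Pi$ denote conditional expectation given the cube, and let $\pi=\Pi b$.

\emph{Step 1: the histogram.} For a cube $Q$ let
\[
W_Q=|P_n[(y-\pi_Q)\one_Q]|+|P_n(Q)-P(Q)|,
\]
computed on $S_1$. The first term equals $P_n(Q)|\hat\pi_Q-\pi_Q|$, and $|\hat\pi_Q-\pi_Q|\le1$. So $P(Q)|\hat\pi_Q-\pi_Q|\le W_Q$, and
\[
\|\hat\pi-\pi\|^2\le\sum_Q\min\{W_Q,\ W_Q^2/P(Q)\}.
\]
Since $\E W_Q^2\le4P(Q)/n$, the sum has mean at most $4N/n$. Each summand is a $2$-Lipschitz function of $W_Q$, so replacing one example changes the sum by at most $8/n$. McDiarmid's inequality gives $\|\hat\pi-\pi\|^2\le4N/n+C\rho\le C\tau^2$ with probability $1-\delta$.

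\emph{Step 2: approximation.} Let $\eta_Q$ be the value of $\eta$ at some point of $Q\cap\X$. By \eqref{eq:tilt}, $|b-T_{-u}(\eta_Q)|\le C2^{-j}$ on $Q$. Let $\pi'_Q$ be the conditional mean of $T_{-u}(\eta_Q)$ on $Q$, so that $|\pi'_Q-\pi_Q|\le C2^{-j}$.

The number $\pi_Q'$ lies between $T_{-B}(\eta_Q)$ and $T_B(\eta_Q)$. Thus $\eta_Q=T_{\alpha_Q}(\pi'_Q)$ for some $|\alpha_Q|\le B$, and $T_{-u}(\eta_Q)=T_{\alpha_Q-u}(\pi'_Q)$. Put $\bar z=\alpha-\tilde u\in\mathcal Z$ and $\bar b=T_{\bar z}(\hat\pi)$. By \eqref{eq:tilt} and \eqref{eq:center},
\[
|\bar b-b|\le C(|\hat\pi-\pi|+2^{-j}+\rho),\qquad\text{so}\qquad\|\bar b-b\|\le C\tau .
\]

\emph{Step 3: estimation.} For $z\in\mathcal Z$ put $f_z=\nu(z-\bar z)$. As a function of $z(x)\in[-2B,2B]$, the loss has first derivative $\nu(T_z(\hat\pi)-y)$ and second derivative $\nu^2T_z'(\hat\pi)\ge e^{-2B}\nu^2$. Therefore $|\ell_z-\ell_{z'}|\le|f_z-f_{z'}|$, and
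\begin{equation}\label{eq:curv}
P(\ell_z-\ell_{\bar z})\ge P[(\bar b-b)f_z]+\tfrac12e^{-2B}\|f_z\|^2\ge\tfrac12e^{-2B}\|f_z\|^2-C\tau\|f_z\|.
\end{equation}

Fix $r>0$ and consider those $z$ with $\|f_z\|\le r$. The function $\Pi f_z$ lies in the ball of radius $r$ in an $N$-dimensional subspace of $L_2(P)$. The function $f_z-\Pi f_z$ is a combination of the $K$ functions $\nu(\hat c_k-\Pi\hat c_k)$, each bounded by $1$, with coefficients of $\ell_1$ norm at most $2B$. The expected Rademacher complexity of these $f_z$ is thus at most
\[
r\sqrt{N/n}+2B\sqrt{2\log(2K)/n}.
\]
Symmetrization, contraction and McDiarmid's inequality give, with probability $1-\delta$ over $S_2$,
\begin{equation}\label{eq:dev}
\sup_{\|f_z\|\le r}(P-P_n)(\ell_z-\ell_{\bar z})\le C(r\tau+\tau^2).
\end{equation}

Suppose $\|f_{\hat z}\|>r$. Choose $z$ on the segment from $\bar z$ to $\hat z$ with $\|f_z\|=r$. By convexity, $P_n(\ell_z-\ell_{\bar z})\le1/n\le\tau^2$. Then \eqref{eq:curv} and \eqref{eq:dev} give $r^2\le C(r\tau+\tau^2)$, which is false when $r$ is a large constant multiple of $\tau$. Hence $\|f_{\hat z}\|\le C\tau$. By \eqref{eq:tilt} we have $|\hat b_j-\bar b|\le e^{2B}|f_{\hat z}|$, so $\|\hat b_j-b\|\le C\tau$.

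\emph{Step 4: choice of level.} For each level $l$, the bounded variable $(y-\hat b_l)^2-(y-b)^2$ has mean $e_l=\|\hat b_l-b\|^2$ and second moment at most $4e_l$. There are $O(\log n)$ levels. By Bernstein's inequality, with probability $1-\delta$ its mean on $S_3$ is within $e_l/2+C\rho$ of $e_l$ for every $l$. It follows that $\|\hat b-b\|^2\le3e_j+C\rho\le C\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Every iterate has $\|\lambda^{(i)}\|_1\le B$, so $\|\zeta_i\|_\infty\le M:=1+e^B$. Let $v_i=\lambda^{(i)}\cdot\hat c$. The mean of $\zeta_i$ given all earlier data is
\[
\bar\zeta_i=P\big[\hat c\,\{T_{v_i}(\hat b)+T'_{v_i}(\hat b)(b-\hat b)\}\big].
\]
By Taylor's theorem and \eqref{eq:tilt}, the expression in braces is within $e^{2B}(\hat b-b)^2$ of $T_{v_i}(b)$. With \eqref{eq:center} and Lemma \ref{le:pilot}, this gives
\begin{equation}\label{eq:grad}
\|\bar\zeta_i-\nabla\Phi(\lambda^{(i)})\|_\infty\le C(\|\hat b-b\|^2+\rho)\le C\tau^2 .
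\end{equation}

The vector $\lambda^{(i)}/B$ is the exponentially weighted average of the $2K$ signed coordinate vectors under the linear losses $\lambda\mapsto\zeta_i\cdot\lambda$. For $2K$ experts with losses in $[-M,M]$, this forecaster has regret at most $\log(2K)/\gamma+\gamma nM^2/2$ \cite[Theorem 2.2]{CBL}. Since $\lambda^*/B$ lies in the convex hull of the experts,
\[
\frac1n\sum_i\zeta_i\cdot(\lambda^{(i)}-\lambda^*)\le C\rho .
\]
By Azuma's inequality, the same bound holds with $\bar\zeta_i$ in place of $\zeta_i$, with a larger $C$ and probability $1-\delta$. Convexity and \eqref{eq:grad} now give
\[
\Phi(\hat\lambda)-\Phi(\lambda^*)\le\frac1n\sum_i\nabla\Phi(\lambda^{(i)})\cdot(\lambda^{(i)}-\lambda^*)\le C\tau^2 .
\]
Proposition \ref{pr:dual} yields $\|T_{\hat\lambda\cdot c}(b)-\eta\|\le C\tau$. Replacing $c$ by $\hat c$ adds at most $C\rho\le C\tau$. Replacing $b$ by $\hat b$ adds at most $e^B\|\hat b-b\|\le C\tau$.
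\end{proof}

\section{Proof of Theorem \ref{th:fast}}

Let $\Theta$ consist of the log-odds of all $L$-Lipschitz functions $\X\to[\kappa,1-\kappa]$, and write $\eta=\sigma(\theta)$ with $\theta\in\Theta$. Let $\mathcal L$ be the set of $(4L/\kappa)$-Lipschitz functions bounded by $2\log(1/\kappa)$. It contains $\Theta$ and $\Theta-\Theta$. The class $\F=\mathcal L+2U$ is uniformly bounded, and it contains $f^*=\theta-\tilde u$. Put
\[
\epsilon^2=n^{-2/(2+d)}+\frac{\log K\log^2n}{n}+(1+B)^2\rho^2 .
\]
We must show that $\|\tilde h-\eta\|\le C\epsilon$, and we may assume $\epsilon\le1$. By \eqref{eq:center}, $|b-\sigma(f^*)|\le\epsilon/4$.

Define the scales and complexities
\[
\T=\{1,\tfrac12,\tfrac14,\dots\}\cap[\epsilon,1],\qquad H(t)=t^{-d}+t^{-2}\log K\log n+\log(1/\delta).
\]
Since $|\T|\le C\log n$ and $\epsilon^{-d}\le n\epsilon^2$,
\begin{equation}\label{eq:H}
\sum_{t\in\T}t^2H(t)\le Cn\epsilon^2,\qquad\sum_{t\in\T}e^{-H(t)}\le\delta .
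\end{equation}

We use two elementary facts. First, if $|f|$ is bounded by a constant and $p\in\{2,4\}$, then pointwise
\begin{equation}\label{eq:layer}
|f|^p\le C\Big(\epsilon^p+\sum_{t\in\T}t^p\,\one\{|f|>3t\}\Big).
\end{equation}
Second, let $s\ge1$ and fix a family of $e^{O(s)}$ uniformly bounded functions. By Bernstein's inequality, with probability $1-e^{-s}$ every member satisfies
\begin{equation}\label{eq:bern}
|(P_n-P)f|\le C\big(\|f\|\sqrt{s/n}+s/n\big).
\end{equation}
For $f\ge0$, this implies $Pf\le2P_nf+Cs/n$ and $P_nf\le2Pf+Cs/n$.

\begin{lemma}\label{le:sparse}
For $0<t\le1$, every subset of $\mathcal L$ contains a sup-norm $t$-net of size at most $\exp(Ct^{-d})$. Moreover, there is a set $\F_t\subset\F$ with $\log|\F_t|\le CH(t)$ that has the following property. For every $f\in\F$ and every measure $\mu$ of total mass $2$, some $f'\in\F_t$ has $\mu(|f-f'|>t)\le1/n$.
\end{lemma}

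\begin{proof}
The first claim is the Kolmogorov--Tikhomirov bound. Choose a point $x_Q\in Q\cap\X$ in each dyadic cube that meets $\X$. For $\phi\in\mathcal L$, record $\lfloor2^j\phi(x_Q)\rfloor$ for all such cubes of levels $j\le j_0$. A record has at most $C$ possible values at level $0$, and at most $C$ possible values given the record of the parent cube. So there are at most $\exp(C2^{j_0d})$ lists of records. Functions with the same list are within $C2^{-j_0}$ of each other, which gives the claim.

Next, any $v\in2U$ is the mean of a random element of $\{\pm2B\hat c_k\}$. Let $v'$ be the average of $s=\lceil32B^2t^{-2}\log(4n)\rceil$ independent copies. For each $x$, Hoeffding's inequality gives $\Pr(|v'(x)-v(x)|>t/2)\le1/(2n)$. Integrating against $\mu$ shows that some realization has $\mu(|v'-v|>t/2)\le1/n$. There are at most $(2K)^s$ possible averages. Let $\F_t$ consist of their sums with the elements of a $t/2$-net of $\mathcal L$.
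\end{proof}

The set $\F_t$ does not depend on $\mu$. We always take $\mu=P+P_n$.

\begin{lemma}\label{le:norm}
With probability at least $1-\delta$, every $f\in\F$ satisfies $\|f\|\le C(\|f\|_n+\epsilon)$.
\end{lemma}

\begin{proof}
For each $t\in\T$, apply \eqref{eq:bern} with $s=H(t)$ to the indicators of $\{|f'|>2t\}$, $f'\in\F_t$. By \eqref{eq:H}, the total failure probability is at most $\delta$. Given $f$, take $f'$ from Lemma \ref{le:sparse}. Then
\[
P(|f|>3t)\le P(|f'|>2t)+\frac1n\le2P_n(|f'|>2t)+\frac{CH(t)}n\le2P_n(|f|>t)+\frac{CH(t)}n .
\]
Multiply by $t^2$ and sum. The claim follows from \eqref{eq:H}, \eqref{eq:layer} and $\sum_tt^2\one\{|f|>t\}\le\frac43f^2$.
\end{proof}

The next lemma bounds the fourth power of a preliminary error by $C\epsilon^2$. This is what is needed to linearize the tilt.

\begin{lemma}\label{le:four}
There is an estimator $\hat f\in\F$, based on $S_1$, such that $P(\hat f-f^*)^4\le C\epsilon^2$ with probability at least $1-2\delta$.
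\end{lemma}

\begin{proof}
Let $\mathcal E_t$ be the family of sets $\{\sigma(f')-\sigma(f'')>2t\}$ with $f',f''\in\F_t$. Call $f\in\F$ \emph{admissible} if
\[
|P_n[(y-\sigma(f))\one_E]|\le\frac t2P_n(E)+\frac{C_1H(t)}{nt}\qquad\text{for all }t\in\T,\ E\in\mathcal E_t .
\]
Let $\hat f$ be any admissible function, or $0$ if there is none.

Apply Hoeffding's inequality conditionally on the features. With probability $1-\delta$, for all $t\in\T$ and $E\in\mathcal E_t$,
\[
|P_n[(y-b)\one_E]|\le\sqrt{CP_n(E)H(t)/n}\le\frac t4P_n(E)+\frac{CH(t)}{nt}.
\]
Since $|b-\sigma(f^*)|\le t/4$, the function $f^*$ is then admissible for a suitable constant $C_1$. By \eqref{eq:bern}, with probability $1-\delta$ we also have $P(E)\le2P_n(E)+CH(t)/n$ for all these sets.

Let $f_1,f_2$ be admissible, put $e=\sigma(f_1)-\sigma(f_2)$, and fix $t\in\T$. Take approximations $f_1',f_2'$ from Lemma \ref{le:sparse}, and let $E=\{\sigma(f_1')-\sigma(f_2')>2t\}$. The function $\sigma$ is $\frac14$-Lipschitz. So, outside a set of $(P+P_n)$-measure at most $2/n$, we have $e>3t/2$ on $E$ and $e\le3t$ off $E$. Together with admissibility and $e\ge-1$, this gives
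\[
\frac{3t}2P_n(E)-\frac5n\le P_n(e\one_E)\le tP_n(E)+\frac{2C_1H(t)}{nt}.
\]
Hence $P_n(E)\le CH(t)/(nt^2)$, and so
\[
P(e>3t)\le P(E)+2/n\le CH(t)/(nt^2).
\]
The same bound holds for $-e$. By \eqref{eq:layer} and \eqref{eq:H},
\[
Pe^4\le C\epsilon^4+\frac Cn\sum_{t\in\T}t^2H(t)\le C\epsilon^2 .
\]
Since $\F$ is uniformly bounded, $|f_1-f_2|\le C|e|$. Take $f_1=\hat f$ and $f_2=f^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fast}]
Let $\Theta_\epsilon\subset\Theta$ be a sup-norm $\epsilon$-net with $\log|\Theta_\epsilon|\le C\epsilon^{-d}\le Cn\epsilon^2$. Let $\theta_0\in\Theta_\epsilon$ satisfy $\|\theta_0-\theta\|_\infty\le\epsilon$. We define two tests, show that $\theta_0$ passes both, and show that any candidate passing both is close to $\theta_0$. All uses of \eqref{eq:bern} below have $s=n\epsilon^2\ge\log(1/\delta)$.

\emph{Step 1: the label test, on $S_2$.} Define the bounded response
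\[
\tilde y=\hat f(x)+\frac{y-\sigma(\hat f(x))}{\sigma'(\hat f(x))}.
\]
By Taylor's theorem, $\tilde y=f^*(x)+r(x)+\xi$, where $\xi$ is bounded, $\E[\xi\mid x]=0$, and $|r|\le C((\hat f-f^*)^2+\epsilon)$. Lemma \ref{le:four} gives $\|r\|\le C\epsilon$. Applying \eqref{eq:bern} to $r^2$ gives $\|r\|_n\le C\epsilon$.

For each $\Delta\in\Theta_\epsilon-\Theta_\epsilon$, let $v_\Delta$ minimize $\|\Delta-v\|_n$ over $v\in2U$, and put $\psi_\Delta=\Delta-v_\Delta\in\F$. These functions do not depend on the labels. A candidate $\vartheta\in\Theta_\epsilon$ passes the label test if
\begin{equation}\label{eq:test1}
|\langle\tilde y-\vartheta,\psi_\Delta\rangle_n|\le\tfrac12\langle v_\Delta,\psi_\Delta\rangle_n+C_2\epsilon\|\psi_\Delta\|_n\qquad\text{for all }\Delta .
\end{equation}
We have $\tilde y-\theta_0=\xi+r+(\theta-\theta_0)-\tilde u$. The set $2U$ is convex and contains $\pm2\tilde u$. The projection inequality $\langle\pm2\tilde u-v_\Delta,\psi_\Delta\rangle_n\le0$ therefore gives
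\[
|\langle\tilde u,\psi_\Delta\rangle_n|\le\tfrac12\langle v_\Delta,\psi_\Delta\rangle_n .
\]
By Hoeffding's inequality conditionally on the features, with probability $1-\delta$ we have $|\langle\xi,\psi_\Delta\rangle_n|\le C\epsilon\|\psi_\Delta\|_n$ for all $\Delta$. The terms $r$ and $\theta-\theta_0$ obey the same bound by Cauchy--Schwarz. So $\theta_0$ passes for a suitable constant $C_2$.

\emph{Step 2: the fairness test, on $S_3$.} Let $\Gamma(h,v)=P(hv)-\iota\,Ph\,Pv$. Write $\Gamma'$ and $\|\cdot\|'$ for the empirical versions of $\Gamma$ and $\|\cdot\|$ on $S_3$. For $v\in2U$, Assumption \ref{as:bias} and \eqref{eq:center} give
\begin{equation}\label{eq:gamma}
\Gamma(\eta,v)=0,\qquad|\Gamma(h,v)|\le\|h\|\,\|v\|,\qquad\iota|Pv|\le2\epsilon .
\end{equation}
When $\iota=1$, the first identity holds because $\hat c-c$ is constant and $\Gamma$ is a covariance. A candidate $\vartheta$ passes the fairness test if
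\begin{equation}\label{eq:test2}
|\Gamma'(\sigma(\vartheta),v_\Delta)|\le C_3\epsilon(\|v_\Delta\|'+\epsilon)\qquad\text{for all }\Delta .
\end{equation}
The functions $v_\Delta$ are independent of $S_3$, and there are at most $e^{Cn\epsilon^2}$ of them. Apply \eqref{eq:bern} to $\sigma(\vartheta)v_\Delta$, $\sigma(\vartheta)$, $v_\Delta$ and $v_\Delta^2$. With probability $1-\delta$, for all $\vartheta$ and $\Delta$,
\begin{equation}\label{eq:gdev}
|(\Gamma'-\Gamma)(\sigma(\vartheta),v_\Delta)|\le C\epsilon(\|v_\Delta\|+\epsilon),\qquad C^{-1}\le\frac{\|v_\Delta\|'+\epsilon}{\|v_\Delta\|+\epsilon}\le C .
\end{equation}
By \eqref{eq:gamma}, $|\Gamma(\sigma(\theta_0),v_\Delta)|\le\epsilon\|v_\Delta\|$. So $\theta_0$ passes for a suitable constant $C_3$.

\emph{Step 3: the estimator.} Let $\tilde h=\sigma(\hat\theta)$, where $\hat\theta\in\Theta_\epsilon$ is any candidate that passes both tests. If there is none, let $\tilde h=1/2$. On the events above such a candidate exists. Put $\Delta=\hat\theta-\theta_0$, $v=v_\Delta$ and $\psi=\psi_\Delta$.

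Both $\hat\theta$ and $\theta_0$ satisfy \eqref{eq:test1}, so
\[
\|\psi\|_n^2+\langle v,\psi\rangle_n=\langle\Delta,\psi\rangle_n\le\langle v,\psi\rangle_n+2C_2\epsilon\|\psi\|_n .
\]
Hence $\|\psi\|_n\le2C_2\epsilon$. Lemma \ref{le:norm}, applied on $S_2$, gives $\|\psi\|\le C\epsilon$. In particular $\|v\|\le\|\Delta\|+C\epsilon$.

Let $e=\sigma(\hat\theta)-\sigma(\theta_0)$. Both candidates satisfy \eqref{eq:test2}, so \eqref{eq:gdev} gives
\[
\Gamma(e,v)\le C\epsilon(\|\Delta\|+\epsilon).
\]
On the other hand, $|e|\le|\Delta|$ and $e\Delta\ge\kappa(1-\kappa)\Delta^2$ pointwise. By \eqref{eq:gamma},
\[
\Gamma(e,v)=P(e\Delta)-P(e\psi)-\iota\,Pe\,Pv\ge\kappa(1-\kappa)\|\Delta\|^2-C\epsilon\|\Delta\|.
\]
The last two displays force $\|\Delta\|\le C\epsilon$. Therefore $\|\tilde h-\eta\|\le\|\Delta\|+\epsilon\le C\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}

It suffices to prove each term separately. Let $\beta=\min\{B/2,\,1/2-\kappa\}$. All our distributions have finite support, and we specify $\eta$ only there. McShane's extension theorem, followed by truncation, extends it to $[0,1]^d$ with the same Lipschitz constant and bounds. If a construction uses fewer than $K$ groups, we repeat one.

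The first two constructions share a geometry. For an integer $q\ge1$, let $m=q^d$ and $s=\sigma(\beta/q)-1/2$. Then
\[
\frac{\beta}{5q}\le s\le\frac\beta{4q}\le\frac1{8q}.
\]
Choose $2m$ sites in $[1/3,2/3]^d$ at mutual distance at least $1/(6q)$. Cluster $j$ will be a finite set within distance $1/(24q)$ of site $j$. Extend each $\omega\in\{\pm1\}^m$ to $2m$ coordinates by $\omega_{j+m}=-\omega_j$, and set
\[
\eta_\omega=1/2+\omega_js=\sigma(\beta\omega_j/q)\quad\text{on cluster }j .
\]
On the union of the clusters, this function is $4$-Lipschitz and takes values in $[\kappa,1-\kappa]$.

We use Assouad's argument in the following form. Suppose that the feature distribution restricted to the clusters does not depend on $\omega$ and has total mass $p$. Suppose also that changing one of the $m$ signs changes the law of the sample by at most $1/2$ in KL divergence, and hence by at most $1/2$ in total variation. At a cluster point, the squared errors of any prediction against $1/2+s$ and $1/2-s$ sum to at least $2s^2$. Averaging over $\omega$ gives, for every estimator,
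\begin{equation}\label{eq:assouad}
\max_\omega\E_\omega\|\hat h-\eta_\omega\|^2\ge ps^2/2 .
\end{equation}

\medskip\noindent
{\bf The term $n^{-2/(2+d)}$.} This is the classical construction. Give each cluster two points, let $P$ be uniform on them, and let the only group contain one point of each cluster. Every $\eta_\omega$ is unbiased, and we take $\lambda^*=0$. Changing one sign gives KL divergence at most
\[
\frac nm\cdot\frac{4s^2}{1/4-s^2}\le\frac{n}{2q^{d+2}}.
\]
Take $q=\lceil n^{1/(2+d)}\rceil$ and apply \eqref{eq:assouad} with $p=1$.

\medskip\noindent
{\bf The square-root term, for $\kappa=0$.} Here all hypotheses have the same $b$, and they differ slightly in the masses of points with deterministic labels. Let cluster $j$ consist of $q$ points $x_{j1},\dots,x_{jq}$. For each $j\le2m$, add a point $a_j^+$ with first coordinate at least $23/24$ and a point $a_j^-$ with first coordinate at most $1/24$, all distinct. Set $\eta_\omega(a_j^+)=1$ and $\eta_\omega(a_j^-)=0$. These points are at distance at least $1/4$ from the clusters, so $\eta_\omega$ remains $4$-Lipschitz. For $p\le1/2$, define
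\[
P_\omega(x_{jk})=\frac{p}{2mq},\qquad P_\omega(a_j^\pm)=\frac1{2m}\Big(\frac{1-p}2\mp\frac{\omega_jps}{q}\Big).
\]

Let $G_{jk}=\{a_j^+,a_j^-,x_{jk}\}$. Its mass does not depend on $j$, $k$ or $\omega$, and
\[
P_\omega\big[(\eta_\omega-\tfrac12)\one_{G_{jk}}\big]=-\frac{\omega_jps}{2mq}+\frac{\omega_jps}{2mq}=0 .
\]
Also $P_\omega\eta_\omega=1/2$, because $\sum_{j\le2m}\omega_j=0$. For $\xi\in\{\pm1\}^m$, extended in the same way as $\omega$, and for $k\le q$, let $g_{\xi,k}$ be the indicator of $\bigcup_{j:\xi_j=1}G_{jk}$. Each of these $q2^m$ groups is a disjoint union of $m$ sets $G_{jk}$. So the groups have equal masses, and $\eta_\omega$ is unbiased for all of them under $P_\omega$.

Under hypothesis $\omega$, take
\[
u=\frac\beta q\sum_{k=1}^q(c_{\omega,k}-c_{-\omega,k})=\frac\beta q\sum_{k=1}^q(g_{\omega,k}-g_{-\omega,k}).
\]
The coefficients have $\ell_1$ norm $2\beta\le B$, and $u(x_{jk})=\beta\omega_j/q$. Hence, for every $\omega$, we have $b=1/2$ on the clusters, $b(a_j^+)=1$ and $b(a_j^-)=0$.

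Changing one sign changes four masses by $ps/(mq)$ each, and each of these masses is at least $3/(32m)$. The $\chi^2$ divergence for one example, which bounds the KL divergence, is therefore at most
\[
\frac{128}{3m}\Big(\frac{ps}q\Big)^2\le\frac{p^2}{q^{d+4}} .
\]
Let $q$ be the largest integer with $q2^{q^d}\le K$ and $q^{d+4}\le n$; note that $q=1$ qualifies. Put $p=\frac12\sqrt{q^{d+4}/n}$. Then \eqref{eq:assouad} applies and gives $\M_0\ge C^{-1}\sqrt{q^d/n}$. By the maximality of $q$, we have $q^d\ge C^{-1}\min\{\log K,\,n^{d/(d+4)}\}$, which proves the claim.

\medskip\noindent
{\bf The term $\log K/n$.} Here a bias toward an unknown group imitates, on average, a less extreme unbiased label function. Let $R=\lfloor K/2\rfloor$. Let $\xi^1,\dots,\xi^R\in\{\pm1\}^N$ be distinct nonconstant rows of a Sylvester--Hadamard matrix of order $N>R$. They are orthogonal and each sums to zero.

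For $j\le N$, take distinct points $a_j^\pm$ placed as above, each of mass $p/(2N)$. Put the remaining mass $1-p$ at the center of the cube. For $r\le R$, let $g_r^\pm$ be the indicator of $\bigcup_{j:\xi_j^r=\pm1}\{a_j^+,a_j^-\}$. These $2R$ groups have equal masses.

For $0\le s\le\beta/4$, let $\eta^{s}$ equal $1/2\pm s$ at $a_j^\pm$ and $1/2$ at the center. It is unbiased for every group, is $4$-Lipschitz, and takes values in $[\kappa,1-\kappa]$. Define
\[
s_0=\tfrac12\big(\sigma(2\beta)-\tfrac12\big),\qquad s_1=\sigma(\beta)-\tfrac12 .
\]
Since $\sigma$ is strictly concave on $[0,\infty)$, we have $0<s_0<s_1\le\beta/4$.

Under hypothesis $0$, take $\eta=\eta^{s_0}$ and $u=0$. Under hypothesis $r\ge1$, take $\eta=\eta^{s_1}$ and $u=\beta(c_r^+-c_r^-)=\beta(g_r^+-g_r^-)$. The biased label functions $b_0$ and $b_r$ agree at the center, and
\[
b_r(a_j^\pm)=\sigma(\pm\beta-\beta\xi_j^r)=b_0(a_j^\pm)-s_0\xi_j^r .
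\]
Let $Z_r$ be the likelihood ratio of one example under hypothesis $r$ against hypothesis $0$. By orthogonality,
\[
\E_0[Z_rZ_{r'}]=1+\frac{ps_0^2}{1/4-s_0^2}\,\one\{r=r'\}\le1+p\,\one\{r=r'\}.
\]
So the uniform mixture of the $n$-sample laws for $r=1,\dots,R$ has $\chi^2$ divergence at most $(e^{np}-1)/R$ from the law under hypothesis $0$.

Take $p=\min\{1,\log(R+1)/n\}$. The $\chi^2$ divergence is then at most $1$, so the total variation distance is at most $1/2$. The two possible targets satisfy $\|\eta^{s_1}-\eta^{s_0}\|^2=p(s_1-s_0)^2$. Le Cam's two-point argument gives $\M_\kappa\ge p(s_1-s_0)^2/8$. Since $\log(R+1)\ge\frac12\log K$, this completes the proof. \qed

\end{document}
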